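\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\textbf{Hidden-State Convergence in Recurrent Neural Networks
without Summable Backward Drift:\\ An Exact Criterion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
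The hidden state of a contractive recurrent network is known to converge
almost surely when its backward drift is summable in $L^1$. We require only
that the part of the drift above a tolerance $a_t\downarrow0$ be summable,
and we determine exactly which tolerances are admissible. For inputs with
strong-mixing coefficients at most $\bar\alpha$, the centred state converges
almost surely in every such network if and only if $a_t\log\log t\to0$ and
$\sum_ta_t\bar\alpha(\delta/a_t)<\infty$ for all $\delta>0$. For
unrestricted inputs this is the summability condition. It becomes
$\sum_ta_t^{1+\gamma}<\infty$ under mixing of order $k^{-\gamma}$,
$a_t=o(1/\log t)$ under geometric mixing, and $a_t=o(1/\log\log t)$ for
independent inputs. At the critical tolerance $\kappa/\log\log t$, a network
with independent inputs, convergent means and contraction factor $\rho$ has
asymptotic deviation at most $\kappa/\log(1/\rho)$, and this constant is
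attained. For $\phi$-mixing inputs with an arbitrary rate, a tolerance
$o(1/\log t)$ on the one-step drift suffices, without backward Markov
sufficiency. The convergence theorems use only first moments, hold in Hilbert
space, and include convergence in $L^1$.
\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) compresses inputs $x_1,\dots,x_t$ into a
state $h_t=f(h_{t-1},x_t)$. If the update is a contraction, the state forgets
its initial value. It need not settle, because each new input moves it again.
\citet{chang2026} proposed to decide whether it settles by looking backwards
in time, at the drift
\[
 d_t=\E[h_t\mid h_{t+1},h_{t+2},\dots]-h_{t+1}.
\]
The main theorem of that paper (Theorem~3.2) shows that
$\sum_t\E\norm{d_t}<\infty$ implies almost-sure convergence, and convergence
in $L^1$ if the states are also uniformly integrable. This hypothesis already
excludes a drift of size $1/t$. We ask: \emph{how slowly may the backward
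drift decay before convergence is lost?}

The available tools do not answer this question. The theories of
quasi-martingales \citep{rao1969} and almost supermartingales
\citep{robbins1971} work with summable errors. Reversed amarts
\citep{edgar1976} form a larger class, but are defined through all bounded
stopping times and not by the size of the drift. Borel--Cantelli criteria
under mixing \citep{dedecker2019} need dependence conditions on the observed
process, and the state of a contractive recursion can fail to be strongly
mixing even for independent inputs \citep{andrews1984}. The papers of
\citet{foo2026a,foo2026b} apply backward coherence to forecasting. We know of
no earlier result that weakens the summability hypothesis for these networks.

We show that contraction and mixing of the inputs allow a far larger drift.
In the summable theory, contraction is used only to bound moments. Here it
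supplies the mechanism. A state with small backward drift can be far from its
typical value only if it was also far, on average, many steps earlier. A
network that forgets its past makes this very unlikely.

There are four contributions. The first is a convergence theorem under a
series test involving the size of the drift and the mixing coefficients of
the inputs (Theorem~\ref{thm:main}). It contains the convergence statements
of \citet[Theorem~3.2]{chang2026}. The second is a converse: the test is
exact for every mixing rate, and the constant at the critical scale
$1/\log\log t$ is optimal (Theorem~\ref{thm:exact},
Proposition~\ref{prop:linear}). The third removes the assumption of backward
Markov sufficiency for all $\phi$-mixing inputs (Theorem~\ref{thm:phi}). The
fourth is a pair of sharp, dimension-free rates for independent inputs
(Proposition~\ref{prop:rate}).

Section~\ref{sec:frame} fixes the setting. Section~\ref{sec:theory} states
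the results, Section~\ref{sec:examples} constructs the extremal networks, and
Section~\ref{sec:disc} covers related ideas and open problems. The longer
proofs are in the Appendix.

\section{Reverse Martingales, Mixing and Backward Drift}\label{sec:frame}

\subsection{Reverse martingales}

Throughout, $\mathbb H$ is a real separable Hilbert space. Let $(\F_t)$ be a
decreasing filtration with intersection $\F_\infty$. We use two classical
facts about integrable adapted sequences.

\begin{theorem}[\citealp{doob1953,chatterji1968}]\label{thm:classical}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $N_t$ is $\mathbb H$-valued and $\E[N_t\mid\F_{t+1}]=N_{t+1}$, then
$N_t\to\E[N_1\mid\F_\infty]$ almost surely and in $L^1$.
\item If $N_t\ge0$ and $\E[N_t\mid\F_{t+1}]\ge N_{t+1}$, then $(N_t)$ is
uniformly integrable and converges almost surely and in $L^1$.
\end{enumerate}
\end{theorem}

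\subsection{Networks and their inputs}

A \emph{network} is a recursion
\[
 h_t=f_t(h_{t-1},x_t)\in\mathbb H,\qquad t\ge1,
\]
with deterministic $h_0$, measurable maps $f_t$, and random inputs $x_t$ in
arbitrary measurable spaces. The inputs need not be identically distributed.
Put $\F_t=\sigma(h_s:s\ge t)$ and $\Pa_t=\sigma(x_s:s\le t)$. The mixing
coefficients of the inputs are
\[
 \alpha(k)=\sup|\P(A\cap B)-\P(A)\P(B)|,\qquad
 \phi(k)=\sup|\P(B\mid A)-\P(B)|,
\]
where the suprema run over $t\ge1$, $A\in\Pa_t$ with $\P(A)>0$, and
$B\in\sigma(x_s:s\ge t+k)$. Both are nonincreasing, and $\alpha\le\phi$. The
inputs are \emph{$\phi$-mixing} if $\phi(k)\to0$. A mixing rate evaluated at
a real number $y>0$ means its value at $\lceil y\rceil$.

If $U,V$ take values in $[0,1]$ and are measurable with respect to $\Pa_t$
and $\sigma(x_s:s\ge t+k)$ respectively, integration over their level sets
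gives
\begin{equation}\label{eq:cov}
 |\operatorname{Cov}(U,V)|\le\alpha(k).
\end{equation}

\section{Convergence Theory}\label{sec:theory}

\subsection{Convergence with non-summable drift}

\begin{definition}[Drift, tolerance and excess]
The \emph{backward drift} and the \emph{one-step drift} are
\[
 d_t=\E[h_t\mid\F_{t+1}]-h_{t+1},\qquad
 d_t^\circ=\E[h_t\mid h_{t+1}]-h_{t+1}.
\]
A \emph{tolerance} is a positive nonincreasing sequence $a_t\to0$. Random
vectors $v_t$ have \emph{summable excess} over $(a_t)$ if
\[
 \sum_t\E(\norm{v_t}-a_t)_+<\infty .
\]
\end{definition}

\begin{assumption}[Contraction]\label{ass:c}
For some $\rho\in(0,1)$ and all $t,h,h',x$,
$\norm{f_t(h,x)-f_t(h',x)}\le\rho\norm{h-h'}$.
\end{assumption}

\begin{assumption}[First moments]\label{ass:m}
$\sup_t\E\norm{f_t(0,x_t)}<\infty$.
\end{assumption}

\begin{remark}[Scope]
Given Assumption~\ref{ass:c}, Assumption~\ref{ass:m} is equivalent to
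$\sup_t\E\norm{h_t}<\infty$. Both hold for an Elman network with a
$1$-Lipschitz activation, recurrent matrix of norm at most $\rho$, and
$L^1$-bounded inputs. Backward Markov sufficiency is the condition
$d_t=d_t^\circ$. We do not assume it. It holds for independent inputs, since
$(h_t)$ is then Markov.

Because $\E d_t=\E h_t-\E h_{t+1}$, the series $\sum_t\E d_t$ converges
exactly when $\E h_t$ does. Like the summable theory, ours concerns
non-stationary states. If $(h_t)$ is stationary, summable excess forces
$d_t=0$, and then $h_t$ is constant in time.
\end{remark}

\begin{theorem}[Convergence under a tolerance]\label{thm:main}
Let Assumptions~\ref{ass:c}--\ref{ass:m} hold, and let $(d_t)$ have summable
excess over a tolerance $(a_t)$. Suppose that
$\kappa:=\limsup_ta_t\log\log t$ is finite and that
\begin{equation}\label{eq:test}
 \sum_ta_t\,\alpha(\delta/a_t)<\infty\qquad\text{for every }\delta>0 .
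\end{equation}
\begin{enumerate}[label=(\roman*)]
\item \emph{Convergence in mean.} The state $h_t$ has an $L^1$ limit
$h_\infty$ if and only if $\sum_t\E d_t$ converges. The limit is
$\E[h_1-\sum_td_t\mid\F_\infty]$ if $\sum_ta_t<\infty$, and is the constant
$\E h_1-\sum_t\E d_t$ otherwise.
\item \emph{Pathwise bound.} If $\sum_t\E d_t$ converges, then
\[
 \limsup_{t\to\infty}\norm{h_t-h_\infty}\le\frac{\kappa}{\log(1/\rho)}
 \qquad\text{almost surely.}
\]
\item \emph{Almost-sure convergence.} If $\kappa=0$, then $h_t-\E h_t$
converges almost surely and in $L^1$. In particular, $h_t$ converges almost
surely if and only if $\sum_t\E d_t$ converges.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices~\ref{app:prelim}--\ref{app:main}. When $\sum_ta_t=\infty$ the
argument has four steps. (1)~A convexity inequality bounds the expected cost
of moving between two levels by the drift accumulated on the way.
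(2)~With an exponential test function, it shows that
$\sum_ta_t\P(\norm{h_t-h_\infty}>b)<\infty$ for large $b$.
(3)~This gives uniform integrability, and then convergence in $L^1$.
(4)~With convergence in $L^1$ known, step~(2) applies to every
$b>\kappa/\log(1/\rho)$, and a reverse submartingale gives the pathwise
bound.
\end{proof}

If $\sum_t\E\norm{d_t}<\infty$, take $a_t=t^{-2}$. Then $\kappa=0$,
\eqref{eq:test} holds for arbitrary inputs, and $\sum_t\E d_t$ converges.
This recovers the earlier theorem, without its restrictions of finite
dimension and uniform integrability. That case follows quickly from
Theorem~\ref{thm:classical}(i), and we claim no novelty for it. The new case
is $\sum_ta_t=\infty$, and there the hypotheses cannot be relaxed.

\begin{theorem}[Exactness]\label{thm:exact}
Fix $\rho\in(0,1)$, a nonincreasing $\bar\alpha:\mathbb N\to[0,1]$ and a
tolerance $(a_t)$. The following are equivalent.
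\begin{enumerate}[label=(\alph*)]
\item The centred state $h_t-\E h_t$ converges almost surely in every network
that satisfies Assumptions~\ref{ass:c}--\ref{ass:m}, has
$\alpha\le\bar\alpha$, and has drift with summable excess over $(a_t)$.
\item $a_t\log\log t\to0$, and $\sum_ta_t\bar\alpha(\delta/a_t)<\infty$ for
every $\delta>0$.
\end{enumerate}
If (b) fails, there is a counterexample to (a) that is scalar, linear, of
mean zero and Markov, with weights that do not depend on time.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main}(iii) shows that (b) implies (a). If the first
condition in (b) fails, use Proposition~\ref{prop:linear}. If the second
fails, use Proposition~\ref{prop:tent}.
\end{proof}

\begin{corollary}[Thresholds]
Statement (a) of Theorem~\ref{thm:exact} holds under exactly the following
conditions, where $C,\gamma>0$.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
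Inputs & $\bar\alpha(k)$ & Condition\\
\midrule
unrestricted & $1$ & $\sum_ta_t<\infty$\\
polynomially mixing & $1\wedge Ck^{-\gamma}$ & $\sum_ta_t^{1+\gamma}<\infty$\\
geometrically mixing & $1\wedge Ce^{-\gamma k}$ & $a_t\log t\to0$\\
independent or finitely dependent & eventually $0$ & $a_t\log\log t\to0$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
In the first two rows, the series test in (b) is the stated condition. By
monotonicity it forces polynomial decay of $a_t$, so $a_t\log\log t\to0$. In
the third row the test says that $\sum_ta_te^{-\delta/a_t}<\infty$ for all
$\delta>0$, which holds if $a_t\log t\to0$. If $a_T\ge c/\log T$ for
infinitely many $T$, then for $\delta=c/2$ the partial sum up to such a $T$
is at least $c\sqrt T/\log T$, so the test fails. In the last row the series
has only finitely many nonzero terms.
\end{proof}

\subsection{Extensions: one-step drift and rates}

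A backward projector estimates $\E[h_t\mid h_{t+1}]$, so it gives access to
$d_t^\circ$ and not to $d_t$. Since $d_t^\circ=\E[d_t\mid h_{t+1}]$, summable
excess for $d_t^\circ$ is the weaker hypothesis. For $\phi$-mixing inputs it
is enough.

\begin{theorem}[One-step drift]\label{thm:phi}
Let Assumptions~\ref{ass:c}--\ref{ass:m} hold and let the inputs be
$\phi$-mixing, at any rate. Suppose $(d_t^\circ)$ has summable excess over a
tolerance with $a_t\log t\to0$. Then
\[
 \sum_t\P(\norm{h_t-\E h_t}>\varepsilon)<\infty
 \qquad\text{for every }\varepsilon>0,
\]
and $h_t-\E h_t\to0$ almost surely and in $L^1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:phi}.
\end{proof}

\begin{corollary}[Criterion in terms of a projector]
Let Assumptions~\ref{ass:c}--\ref{ass:m} hold and let
$g:\mathbb H\to\mathbb H$ be measurable. Suppose that both
$g(h_{t+1})-h_{t+1}$ and $g(h_{t+1})-\E[h_t\mid h_{t+1}]$ have summable
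excess over a tolerance $(a_t)$. Then $h_t-\E h_t$ converges almost surely
and in $L^1$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $d_t=d_t^\circ$ for all $t$, \eqref{eq:test} holds, and
$a_t\log\log t\to0$;
\item the inputs are $\phi$-mixing and $a_t\log t\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By the triangle inequality, $(d_t^\circ)$ has summable excess over $(2a_t)$.
Doubling the tolerance preserves the conditions in (i) and (ii). Apply
Theorem~\ref{thm:main}(iii) or Theorem~\ref{thm:phi}.
\end{proof}

Thus neither the observed drift nor the error of the projector has to be
summable. For independent inputs the drift also controls the speed of
convergence.

\begin{proposition}[Rates]\label{prop:rate}
Let Assumption~\ref{ass:c} hold, with independent inputs and $h_t\in L^2$ for
all $t$. Put $\bar h_t=h_t-\E h_t$ and $\bar d_t=d_t-\E d_t$.
\begin{enumerate}[label=(\roman*)]
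\item For every $t$,
\[
 \norm{\bar h_t}_{L^2}\le\rho^{(t-1)/2}\norm{\bar h_1}_{L^2}
 +\sum_{s=1}^{t-1}\rho^{(t-1-s)/2}\norm{\bar d_s}_{L^2}.
\]
\item If $\norm{\bar d_t}_{L^\infty}\le(1+o(1))a_t$ for a tolerance with
$a_t/a_{t+1}=1+O(1/t)$, then
\begin{equation}\label{eq:lil}
 \limsup_{t\to\infty}\frac{\norm{\bar h_t}}{a_t\log\log t}
 \le\frac1{\log(1/\rho)}\qquad\text{almost surely.}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{remark}
Let $h_t$ be the mean of the first $2^{t-1}$ of a sequence of independent
symmetric signs. Then $h_t=h_{t-1}/2+x_t$ with independent inputs, $d_t=0$,
and (i) is an equality. So the initial term in (i) is needed. In particular,
a rate expressed through the drift alone, as in
\citet[Corollary~3.4]{chang2026}, cannot hold for general non-identically
distributed inputs.
\end{remark}

\section{Extremal Networks}\label{sec:examples}

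Write $L=\log(1/\rho)$. When $\sum_ta_t=\infty$, both the examples and the
proofs measure time by accumulated tolerance. Put $\tau_t=\sum_{s<t}a_s$. For
real $u\ge0$, define $T(u)$ by $\tau_{T(u)}\le u<\tau_{T(u)+1}$, and let
$a(u)=a_{T(u)}$. For every nonnegative function $G$,
\begin{equation}\label{eq:clock}
 \int_0^\infty G(T(u))\,du=\sum_ta_tG(t).
\end{equation}

\subsection{Independent inputs and the iterated logarithm}

The first example superposes exact reverse martingales, one of which is
started at each time. Almost all of the drift comes from the newest one,
while about $\log\log t/L$ of them are occasionally at their maxima together.

\begin{proposition}\label{prop:linear}
For every $\rho\in(0,1)$ and every tolerance $(a_t)$, there are independent
symmetric real inputs such that $h_t=\rho h_{t-1}+x_t$, $h_0=0$, is bounded
in $L^2$ and has the following properties.
\begin{enumerate}[label=(\roman*)]
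\item The drift has summable excess over $(a_t)$.
\item If $\kappa=\limsup_ta_t\log\log t\in(0,\infty]$, then almost surely
$\limsup_th_t=\kappa/L$ and $\liminf_th_t=-\kappa/L$.
\item If $a_t/a_{t+1}=1+O(1/t)$, then
$\norm{d_t}_{L^\infty}\le(1+o(1))a_t$ and \eqref{eq:lil} is an equality.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Set
\[
 q_s=\frac1{1-\rho}+\log\log(s+2),\qquad b_s=\frac{a_s}{q_s},\qquad
 c_s=a_s-\frac{b_s}{1-\rho}.
\]
Then $b_s$ is nonincreasing, $0<c_s<a_s$ and $c_s/a_s\to1$. Let
$(\xi_{s,n})_{s,n\ge1}$ be independent symmetric signs. We call
$(\xi_{s,n})_{n\ge1}$ family $s$. For $t\ge s$, let $A_{s,t}$ be the mean of
the first $N_{s,t}=\lfloor q_s\rho^{s-t}\rfloor$ signs of family $s$, and put
\[
 \theta_{s,t}=\frac{N_{s,t}\rho^{t-s}}{q_s}
 \in\Bigl(1-\frac{\rho^{t-s}}{q_s},\,1\Bigr],\qquad
 h_t=\sum_{s\le t}c_s\theta_{s,t}A_{s,t}.
\]
Every sign of family $s$ that occurs in $h_t$ has coefficient
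$c_s\rho^{t-s}/q_s$. So $x_t=h_t-\rho h_{t-1}$ involves only the signs first
used at time $t$, and the inputs are independent. Family $s$ contributes
variance at most $a_1^2\rho^{t-s}$ to $h_t$, whence
$\E h_t^2\le a_1^2/(1-\rho)$.

\emph{Drift.} The $\sigma$-field
$\mathcal G=\sigma(A_{s,t'}:t'>t,\ s\le t')$ contains $\F_{t+1}$. By
exchangeability within each family, $\E[A_{s,t}\mid\mathcal G]=A_{s,t+1}$ for
$s\le t$. Conditioning first on $\mathcal G$, and using
$|\theta_{s,t}-\theta_{s,t+1}|\le\rho^{t-s}/q_s$, we get
\begin{equation}\label{eq:exdrift}
 |d_t|\le c_{t+1}+\sum_{s\le t}b_s\rho^{t-s}
 \le a_{t+1}+\sum_{s\le t}(b_s-b_{t+1})\rho^{t-s}.
\end{equation}
The last sum, added over $t$, is at most $b_1\sum_{i\ge0}(i+1)\rho^i$. This
proves (i).

\emph{Large values.} Let $H_j$ be the contribution to $h_{j^2}$ of the
families $s\in((j-1)^2,j^2]$. The $H_j$ are independent, and
$\E(h_{j^2}-H_j)^2=O(\rho^{2j})$. Hence, almost surely,
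$|h_{j^2}-H_j|\le\rho^{j/2}$ for all large $j$.

Fix $\beta\in(0,1)$ and, for large $j$, put
$n_j=\lfloor\beta\log\log j/L\rfloor$. At time $j^2$ the newest $n_j$
families use at most $q_{j^2}(\log j)^\beta/(1-\rho)=o(\log j)$ signs. For
large $j$ these all equal $1$ with probability at least $j^{-1/2}$, and then
they contribute at least $(1-o(1))n_ja_{j^2}$. The rest of $H_j$ is symmetric
and independent of these signs. By the second Borel--Cantelli lemma, if
$J\subset\mathbb N$ satisfies $\sum_{j\in J}j^{-1/2}=\infty$, then almost
surely
\begin{equation}\label{eq:io}
 h_{j^2}\ge\frac{\beta^2}{L}\,a_{j^2}\log\log j-\rho^{j/2}
 \qquad\text{for infinitely many }j\in J.
\end{equation}

For (ii), take $0<\kappa'<\kappa$ and
$J=\{j\ge3:a_{j^2}\log\log j\ge\kappa'\}$. By monotonicity of $(a_t)$, the
set $J$ contains all integers in $[\sqrt N/2,\sqrt N]$ for arbitrarily large
$N$. So \eqref{eq:io} applies. Letting $\beta\uparrow1$ and
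$\kappa'\uparrow\kappa$ gives $\limsup_th_t\ge\kappa/L$. For finite $\kappa$
the reverse inequality is Theorem~\ref{thm:main}(ii). Symmetry gives the
lower limit.

In case (iii), $b_t/b_{t+1}\to1$, so
$\sum_{s\le t}b_s\rho^{t-s}=O(b_t)=o(a_t)$, and \eqref{eq:exdrift} gives the
drift bound. Also $a_t$ decays at most polynomially. Thus \eqref{eq:io} with
$J=\mathbb N$ gives the lower bound matching \eqref{eq:lil}.
\end{proof}

\subsection{Dependent inputs and slow excursions}

\begin{proposition}\label{prop:tent}
Let $(a_t)$ be a tolerance, let $\bar\alpha:\mathbb N\to[0,1]$ be
nonincreasing, and suppose $\sum_ta_t\bar\alpha(\delta/a_t)=\infty$ for some
$\delta>0$. There are uniformly bounded, mean-zero Markov inputs with
$\alpha\le\bar\alpha$ for which the network $h_t=x_t$ satisfies $|d_t|\le a_t$
and diverges almost surely.
\end{proposition}

\begin{proof}
Here $\sum_ta_t=\infty$. Choose $j_0$ with $a(j_0\delta/2)\le\delta/16$. For
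$j\ge j_0$ put $t_j=T(j\delta/2)$, $n_j=t_{j+1}-t_j$ and
$p_j=\bar\alpha(n_j)$. Then
$7\delta/16\le\tau_{t_{j+1}}-\tau_{t_j}\le9\delta/16$. Let $\xi_j$ be
independent, symmetric and $\{0,\pm1\}$-valued, with $\P(\xi_j\ne0)=p_j$. Set
$x_t=0$ for $t<t_{j_0}$, and
\[
 x_t=\xi_j\min\{\tau_t-\tau_{t_j},\ \tau_{t_{j+1}}-\tau_t\},
 \qquad t_j\le t\le t_{j+1}.
\]
The sequence is Markov, because any value inside a block reveals $\xi_j$. Its
increments are at most $a_t$ in absolute value, so $|d_t|\le a_t$.

The inputs up to time $t$ and those from time $t+k$ onwards depend on at most
one common $\xi_j$, and on one only if $k<n_j$. In that case they are
conditionally independent given $\xi_j$. So
$\P(A\cap B)-\P(A)\P(B)$ is the covariance of two $[0,1]$-valued functions of
$\xi_j$. Each has variance at most $p_j\le\bar\alpha(k)$. Hence
$\alpha\le\bar\alpha$.

For $u\ge(j+1)\delta/2$ we have $n_ja(u)\le\delta$, and so
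$p_j\ge\bar\alpha(\delta/a(u))$. By \eqref{eq:clock}, $\sum_jp_j=\infty$.
Almost surely, infinitely many $\xi_j$ are nonzero. In each such block
$|x_t|$ rises from $0$ to at least $7\delta/32-\delta/16>\delta/8$.
\end{proof}

\begin{remark}[Sharpness of Theorem~\ref{thm:phi}]
Let $A_t$ be the length of the run of heads ending at time $t$ in a two-sided
sequence of fair coin tosses. Take $a_t=c/\log(t+1)$ with $c>0$, and
$h_t=x_t=a_tA_t$. Coupling at the first tail gives $\phi(k)\le2^{-k}$. The
conditional mean $\E[A_t\mid A_{t+1}]$ equals $A_{t+1}-1$ if $A_{t+1}\ge1$,
and equals $1$ otherwise. Thus
$|d_t^\circ|\le a_t+(a_t-a_{t+1})A_{t+1}$, and the excess is summable. We
have $\E|h_t|=a_t\to0$. Yet $\limsup_th_t=c/\log2$, by the head-run law
$\limsup_tA_t/\log_2t=1$ a.s.\ \citep[Section~2.3]{durrett2019}. So
$o(1/\log t)$ cannot be replaced by $c/\log t$ for any $c>0$.
\end{remark}

\section{Discussion}\label{sec:disc}

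The two conditions of Theorem~\ref{thm:exact} correspond to two kinds of
memory. An excursion of height $\delta$ driven by drift of size $a_t$ takes
about $\delta/a_t$ steps. The series test says that the inputs rarely sustain
an excursion for so long. The iterated-logarithm condition says the same of
the recurrence itself.

The backward-drift formulation is due to \citet{chang2026}. Several devices
in our proofs are borrowed. The clock $\tau_t$ is the usual time scale of
stochastic approximation, where step sizes $o(1/\log t)$ also play a role
\citep{benaim1999}. The remainder $D_w$ in the Appendix is a Bregman
divergence. Combining an exponential test function with a coupling recalls
the approach of \citet{chatterjee2007} to concentration. Approximating the
state by a function of finitely many mixing inputs goes back to
\citet{ibragimov1962}. Inequality \eqref{eq:hilbert} is a weak form of a
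covariance inequality of \citet{dehling1983}, and Lemma~\ref{lem:sub} is a
reverse-time use of the compensation in \citet{robbins1971}.

Three questions remain open.
\begin{enumerate}[label=(\roman*)]
\item \emph{Pathwise excess.} For bounded states, is it enough that
$\sum_t(\norm{d_t}-a_t)_+$ be finite almost surely?
\item \emph{One-step drift under strong mixing.} What replaces
Theorem~\ref{thm:exact} when only $d_t^\circ$ is controlled?
\item \emph{Weakening contraction.} What is the threshold when the Lipschitz
constant of $f_t$ tends to one?
\end{enumerate}

\appendix
\section{Proofs}

\subsection{Notation and a convexity inequality}\label{app:prelim}

Write
\[
 r_t=\norm{h_t},\qquad M=\sup_t\E r_t,\qquad
 e_t=\E(\norm{d_t}-a_t)_+,\qquad \bar e=\sum_te_t.
\]
For $s\le t$, let $h_{s,t}$ be the state at time $t$ obtained by restarting
the network from $0$ at time $s$. It is a function of $x_{s+1},\dots,x_t$,
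and
\begin{equation}\label{eq:restart}
 \norm{h_t-h_{s,t}}\le\rho^{t-s}r_s .
\end{equation}

\paragraph{Centring.}
Subtracting a bounded deterministic sequence from $(h_t)$ gives a network
with the same inputs and filtration, which again satisfies
Assumptions~\ref{ass:c}--\ref{ass:m}. Subtracting a constant leaves the drift
unchanged. Subtracting $\E h_t$ changes it to $d_t-\E d_t$. This has summable
excess over $(2a_t)$, because $\norm{\E d_t}\le a_t+e_t$. The same holds for
the one-step drift.

\paragraph{Test functions.}
For a nondecreasing $w:[0,\infty)\to[0,1]$, put $\psi_w(y)=\int_0^yw$ and
\[
 D_w(x,y)=\psi_w(x)-\psi_w(y)-w(y)(x-y)\ge0 .
\]
If $w$ is absolutely continuous, then
\begin{equation}\label{eq:D}
 D_w(x,y)=\int_{x\wedge y}^{x\vee y}|x-z|\,w'(z)\,dz .
\end{equation}

\begin{lemma}\label{lem:convex}
For $s\le t$,
\[
 \E D_w(r_s,r_t)\le\E\psi_w(r_s)-\E\psi_w(r_t)
 +(\tau_t-\tau_s)\,\E w(r_t)+\sum_{i=s}^{t-1}e_i .
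\]
For $t=s+1$ this also holds with $e_s$ defined from $d_s^\circ$.
\end{lemma}

\begin{proof}
The tower property gives $h_t=\E[h_s-\sum_{i=s}^{t-1}d_i\mid\F_t]$. Take
norms, multiply by $w(r_t)$ and take expectations. Since
$\norm{d_i}\le a_i+(\norm{d_i}-a_i)_+$ and $w\le1$, we obtain
\[
 \E[w(r_t)(r_t-r_s)]\le(\tau_t-\tau_s)\E w(r_t)+\sum_{i=s}^{t-1}e_i,
\]
which is the claim. For the last statement, start from
$h_{s+1}=\E[h_s\mid h_{s+1}]-d_s^\circ$.
\end{proof}

\subsection{Time spent above a level}

In this subsection the hypotheses of Theorem~\ref{thm:main} hold and
$\sum_ta_t=\infty$. Put $R(u)=r_{T(u)}$ and $\ell=\kappa/L$. For $c>0$, the
definition of $T$ and the monotonicity of $(a_t)$ give
\begin{equation}\label{eq:steps}
 \tau_{T(u+c)}-\tau_{T(u)}\le c+a(u),\qquad
 T(u+c)-T(u)+1\ge c/a(u).
\end{equation}
Also $u\le a_1T(u)$, so
\begin{equation}\label{eq:kappa}
 \limsup_{u\to\infty}a(u)\log\log u\le\kappa.
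\end{equation}

\begin{lemma}\label{lem:int}
Let $(w_u)_{u\ge u_0}$ be test functions, with $w_u(y)$ jointly measurable
and nonincreasing in $u$. For $c>0$ and $U>u_0$,
\[
 \int_{u_0}^U\E D_{w_u}\bigl(R(u),R(u+c)\bigr)\,du
 \le c(M+\bar e)+(c+a(u_0))\int_{u_0}^U\E w_u(R(u+c))\,du .
\]
\end{lemma}

\begin{proof}
Let $V(u)=\E\psi_{w_u}(R(u))+\sum_{i\ge T(u)}e_i$, so that
$0\le V\le M+\bar e$. By Lemma~\ref{lem:convex}, \eqref{eq:steps} and
$\psi_{w_{u+c}}\le\psi_{w_u}$, the integrand on the left is at most
\[
 V(u)-V(u+c)+(c+a(u_0))\,\E w_u(R(u+c)).
\]
The integral of $V(u)-V(u+c)$ is at most $\int_{u_0}^{u_0+c}V$.
\end{proof}

The next estimate is the core of the proof.

\begin{proposition}\label{prop:occ}
Let $q>0$ and $\eta\in(0,1/2]$ satisfy $\P(r_t>q)\le\eta$ for all large $t$.
If $(1-\eta)(b-q)>\ell$, then
\begin{equation}\label{eq:occ}
 \sum_ta_t\,\P(r_t>b)<\infty .
\end{equation}
\end{proposition}

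\begin{proof}
Choose $\delta\in(0,1)$ so small that, with $c=\ell+2\delta$,
\[
 \gamma:=(1-\eta)(1-\delta)^2(b-q-2\delta)-(c+\delta)>0 .
\]
Let $I_y(U)=\int_0^U\P(R(u)>y)\,du$. By \eqref{eq:clock}, we must show that
$I_b(U)$ is bounded. Below, $O(1)$ denotes a quantity bounded in $U$. A fixed
shift of $u$, or a fixed change of the lower limit, alters $I_y(U)$ by
$O(1)$.

\emph{Step 1: coupling.} For each $u$ put
\[
 X=R(u),\quad Z=R(u+\delta),\quad Y=R(u+c),\quad
 W=\norm{h_{T(u+\delta),\,T(u+c)}} .
\]
By \eqref{eq:steps}, the inputs that determine $W$ lie at least $\delta/a(u)$
steps after those that determine $X$. Put $\alpha_u=\alpha(\delta/a(u))$. By
\eqref{eq:test} and \eqref{eq:clock}, $\int_0^\infty\alpha_u\,du<\infty$. By
\eqref{eq:cov}, for all large $u$ and every Borel $G$ with values in $[0,1]$,
\begin{equation}\label{eq:mix}
 \E[G(W);X\le q]\ge(1-\eta)\E G(W)-\alpha_u .
\end{equation}
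By \eqref{eq:restart} and \eqref{eq:steps},
\begin{equation}\label{eq:theta}
 |Y-W|\le\theta_uZ,\qquad
 \theta_u:=\rho^{-1}\exp\{-(\kappa+\delta L)/a(u)\}.
\end{equation}
It follows from \eqref{eq:kappa} that $\theta_u\log u\to0$. Fix $u_0\ge2$
such that \eqref{eq:mix}, $\theta_u\le1/4$ and $a(u)\le\delta$ all hold for
$u\ge u_0$.

\emph{Step 2: very large states.} We show that there is a constant $C_1$,
independent of $K$, such that for each fixed $K\ge16b$,
\begin{equation}\label{eq:large}
 I_K(U)\le O(1)+C_1K^{-1/2}I_b(U).
\end{equation}
Use the test function $v(y)=(1-\sqrt{b/y})\one\{y>b\}$. Call a pair $(x,y)$
\emph{separated} if $z=x\vee y\ge K/8$ and $x\wedge y\le z/2$. For such a
pair, $z/2\ge b$ and $v'\ge\frac12\sqrt b\,z^{-3/2}$ on $(z/2,z)$. So
\eqref{eq:D} gives
\[
 D_v(x,y)\ge\sqrt{bz}/16\ge\sqrt{bK}/48.
\]
Let $S_u$ be the event that at least one of $(X,Z)$, $(Z,Y)$, $(X,Y)$ is
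separated. Apply Lemma~\ref{lem:int} to $v$ with the three lags $\delta$,
$c-\delta$ and $c$. Since $v(y)\le\one\{y>b\}$,
\begin{equation}\label{eq:S}
 \int_{u_0}^U\P(S_u)\,du\le O(1)+\frac{48(2c+3\delta)}{\sqrt{bK}}\,I_b(U).
\end{equation}

If $Z>K$ and $W\le K/4$, then $Y\le Z/2$ by \eqref{eq:theta}, so $S_u$
occurs. If $W>K/4$ and $X\le q$, then $Y+Z\ge W>K/4$ while $X\le K/16$, so
$S_u$ occurs again. By the second fact and \eqref{eq:mix},
$\P(W>K/4)\le2\P(S_u)+2\alpha_u$. Adding the first fact,
\[
 \P(Z>K)\le3\P(S_u)+2\alpha_u .
\]
Integrating and using \eqref{eq:S} proves \eqref{eq:large}.

\emph{Step 3: the exponential test function.} Let
\[
 \lambda_u=\frac{2\log u}{\delta},\qquad
 w_u(y)=\min\{1,e^{\lambda_u(y-b)}\}.
\]
This family is nonincreasing in $u$, and $1/\lambda_u\le\delta$. Direct
integration gives
\[
 yw_u(y)-\psi_{w_u}(y)\ge\bigl((y\wedge b)-1/\lambda_u\bigr)w_u(y).
\]
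Hence $D_{w_u}(x,y)\ge(b-q-2\delta)w_u(y)$ when $x\le q$ and $y\ge b-\delta$.
For $y<b-\delta$ we have $w_u(y)\le u^{-2}$. Since $D_{w_u}\ge0$ everywhere,
\begin{equation}\label{eq:lower}
 \E D_{w_u}(X,Y)\ge(b-q-2\delta)\bigl\{\E[w_u(Y);X\le q]-u^{-2}\bigr\}.
\end{equation}

Fix $K\ge16b$ with $2bC_1K^{-1/2}\le\gamma/2$. As $\lambda_u\theta_u\to0$,
there is $u_1\ge u_0$ such that $e^{-\lambda_u\theta_uK}\ge1-\delta$ for
$u\ge u_1$. The function $\log w_u$ is $\lambda_u$-Lipschitz. So for
$u\ge u_1$, \eqref{eq:theta} gives
\[
 w_u(Y)\ge(1-\delta)w_u(W)-\one\{Z>K\},
\]
and the same inequality with $Y$ and $W$ exchanged. Use the first inequality,
then \eqref{eq:mix}, then the second:
\[
 \E[w_u(Y);X\le q]\ge(1-\eta)(1-\delta)^2\,\E w_u(Y)-\alpha_u-2\P(Z>K).
\]
Insert this in \eqref{eq:lower}, integrate over $[u_1,U]$, and compare with
Lemma~\ref{lem:int}. The result is
\[
 \gamma\int_{u_1}^U\E w_u(Y)\,du\le O(1)+2b\,I_K(U).
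\]
Now $w_u(y)\ge\one\{y>b\}$. With \eqref{eq:large} and the choice of $K$, we
get $\gamma I_b(U)\le O(1)+\frac\gamma2I_b(U)$. Since $I_b(U)\le U$ is
finite, it is bounded.
\end{proof}

\subsection{Two convergence lemmas}

\begin{lemma}\label{lem:sub}
If $(d_t)$ has summable excess over $(a_t)$ and \eqref{eq:occ} holds, then
$G_t=(r_t-b)_+$ is uniformly integrable and converges almost surely.
\end{lemma}

\begin{proof}
The variable $\zeta_t=\norm{d_t}\one\{r_{t+1}>b\}$ is $\F_{t+1}$-measurable,
and
\[
 \E\zeta_t\le e_t+(a_t-a_{t+1})+a_{t+1}\P(r_{t+1}>b).
\]
So $\sum_t\E\zeta_t<\infty$. From
$r_{t+1}\le\E[r_t\mid\F_{t+1}]+\norm{d_t}$ we get
$G_{t+1}\le\E[G_t\mid\F_{t+1}]+\zeta_t$. Therefore
Theorem~\ref{thm:classical}(ii) applies to $N_t=G_t+\sum_{s\ge t}\zeta_s$.
Finally, $0\le G_t\le N_t$ and $N_t-G_t\to0$ almost surely.
\end{proof}

\begin{lemma}\label{lem:L1}
Let Assumption~\ref{ass:c} hold. Suppose that $(r_t)$ is uniformly
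integrable, $\alpha(k)\to0$, $\E\norm{d_t^\circ}\to0$ and $\E h_t\to0$. Then
$\E r_t\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the remote past does not predict the state.} Let $\xi$ be an
$\mathbb H$-valued function of $(x_i)_{i\ge s+k}$ with $\norm\xi\le K$. We
claim that
\begin{equation}\label{eq:hilbert}
 \E\norm{\E[\xi\mid\Pa_s]-\E\xi}\le4K\sqrt{\alpha(k)} .
\end{equation}
Let $\zeta$ be a real square-integrable function of the same inputs, and
$\zeta_N$ its truncation to $[-N,N]$. Apply \eqref{eq:cov}, rescaled, to
$\zeta_N$ and the sign of $\E[\zeta_N\mid\Pa_s]-\E\zeta_N$. Since
$|\zeta-\zeta_N|\le\zeta^2/(4N)$, this gives
\[
 \E\bigl|\E[\zeta\mid\Pa_s]-\E\zeta\bigr|\le4N\alpha(k)+\E\zeta^2/(2N).
\]
If $\dim\mathbb H<\infty$, take $\zeta=\langle z,\xi\rangle$ and integrate
over $z$ with respect to standard Gaussian measure. The left side of
\eqref{eq:hilbert} is then at most $\sqrt{\pi/2}\,\{4N\alpha(k)+K^2/(2N)\}$,
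and optimising over $N$ proves \eqref{eq:hilbert}. The general case follows
by increasing finite-rank orthogonal projections and monotone convergence.

For $n<i<t$, let $\xi$ be the nearest-point projection of $h_{t-n,t}$ onto
the ball of radius $K$. This projection is $1$-Lipschitz, so
\eqref{eq:restart} gives $\E\norm{h_t-\xi}\le\E(r_t-K)_++\rho^nM$. Hence
\begin{align*}
 \beta(i)&:=\sup_{t>i}\E\norm{\E[h_t\mid\Pa_{t-i}]-\E h_t}\\
 &\le2\sup_t\E(r_t-K)_++2\rho^nM+4K\sqrt{\alpha(i-n)} .
\end{align*}
Letting $i\to\infty$, and then $n,K\to\infty$, shows that $\beta(i)\to0$.
Because $h_{t-i}$ is $\Pa_{t-i}$-measurable,
\begin{equation}\label{eq:beta}
 \E r_t\le2\,\E\norm{h_t-h_{t-i}}+\beta(i)+\norm{\E h_t}.
\end{equation}

\emph{Step 2: long stretches with small increments.} Let
$\Psi(h)=(1+\norm h^2)^{1/2}$, $V_t=\E\Psi(h_t)$ and
\[
 \Gamma_t=\Psi(h_t)-\Psi(h_{t+1})
 -\langle\nabla\Psi(h_{t+1}),h_t-h_{t+1}\rangle .
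\]
As $\Psi$ is convex and $\norm{\nabla\Psi}\le1$,
\[
 0\le\E\Gamma_t\le V_t-V_{t+1}+\E\norm{d_t^\circ}.
\]
Choose $t_j\to\infty$ with $V_{t_j}\to V^*:=\limsup_tV_t$. By the last
display and induction on $i$, we have $V_{t_j-i}\to V^*$ and
$\E\Gamma_{t_j-i}\to0$ for each fixed $i\ge1$. On
$\{r_t\vee r_{t+1}\le K\}$, the Hessian of $\Psi$ gives
\[
 \Gamma_t\ge\tfrac12(1+K^2)^{-3/2}\norm{h_t-h_{t+1}}^2.
\]
With uniform integrability, this shows that $\E\norm{h_{t_j}-h_{t_j-i}}\to0$
for each $i$. By \eqref{eq:beta}, $\E r_{t_j}\to0$, so $V^*=1$. Hence
$\E[\Psi(h_t)-1]\to0$ along the whole sequence. Thus $r_t\to0$ in
probability, and therefore in $L^1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Convergence in $L^1$ implies convergence of $\E h_t$. So for (i) and (ii) we
may assume that $\sum_t\E d_t$ converges.

\paragraph{The case $\sum_ta_t<\infty$.}
Here $\sum_t\E\norm{d_t}<\infty$. The tail $B_t=\sum_{s\ge t}d_s$ is
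$\F_{t+1}$-measurable and tends to $0$ almost surely and in $L^1$. Moreover
$\E[h_t-B_t\mid\F_{t+1}]=h_{t+1}-B_{t+1}$. By
Theorem~\ref{thm:classical}(i), $h_t\to\E[h_1-B_1\mid\F_\infty]$ almost
surely and in $L^1$.

\paragraph{The case $\sum_ta_t=\infty$.}
Now \eqref{eq:test} forces $\alpha(k)\to0$. Subtract the constant
$\lim_t\E h_t=\E h_1-\sum_t\E d_t$, so that $\E h_t\to0$.

By Markov's inequality, Proposition~\ref{prop:occ} applies with $q=2M+1$,
$\eta=1/2$ and any $b>q+2\ell$. By Lemma~\ref{lem:sub}, $(r_t)$ is uniformly
integrable. Since $\E\norm{d_t^\circ}\le\E\norm{d_t}\le a_t+e_t\to0$,
Lemma~\ref{lem:L1} gives $\E r_t\to0$. This proves (i).

Proposition~\ref{prop:occ} now applies with arbitrarily small $q$ and $\eta$,
and hence with every $b>\ell$. By Lemma~\ref{lem:sub}, $(r_t-b)_+$ converges
almost surely. Its limit is $0$, because $\E r_t\to0$. Letting
$b\downarrow\ell$ along a sequence proves (ii).

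\paragraph{Part (iii).}
Apply (i) and (ii) to $h_t-\E h_t$ with the tolerance $(2a_t)$, which still
satisfies \eqref{eq:test} and has $\kappa=0$. \qed

\subsection{Proof of Theorem~\ref{thm:phi}}\label{app:phi}

After centring and doubling the tolerance, we may assume $\E h_t=0$. In this
proof $e_t=\E(\norm{d_t^\circ}-a_t)_+$. Choose $k$ with $\phi(k)\le1/4$ and
$\rho^k\le1/8$. Put $n=2k$ and $W_t=\norm{h_{t+k,\,t+n}}$. By
\eqref{eq:restart}, $W_t\le r_{t+n}+r_{t+k}$. We first prove that, for $b>0$,
\begin{equation}\label{eq:claim}
 \P(W_t>b/8)\le\tfrac14\ \text{for all large }t
 \quad\Longrightarrow\quad\sum_t\P(r_t\ge3b/2)<\infty .
\end{equation}

\paragraph{Step 1: a forced crossing.}
For large $t$, $\P(W_t\le b/8\mid\Pa_t)\ge1/2$ almost surely. Suppose that
$W_t\le b/8$ and $r_t\ge b/2$. Either $r_{t+k}\ge2r_t$, or
\eqref{eq:restart} gives $r_{t+n}\le r_t/4+b/8\le r_t/2$. So the path
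$r_t,\dots,r_{t+n}$ crosses $[r_t,2r_t]$ or $[r_t/2,r_t]$.

\paragraph{Step 2: the cost of a crossing.}
Put $\lambda_t=4\log t/b$ and
\[
 w_t(y)=\begin{cases}\frac12e^{\lambda_t(y-b)},&y\le b,\\[2pt]
 1-b/(2y),&y\ge b.\end{cases}
\]
These test functions are nonincreasing in $t$, and $w_t\le t^{-2}$ on
$[0,b/2]$. For large $t$ we have $1/\lambda_t\le b/4$, $w_t\le2w_{t+1}$, and
$w_s'\ge w_t'/2$ for $t\le s\le t+n$.

If the path crosses an interval $I$, its $n$ steps cover parts of $I$ of
total length at least $|I|$. By \eqref{eq:D} and the Cauchy--Schwarz
inequality,
\[
 \sum_{s=t}^{t+n-1}D_{w_s}(r_s,r_{s+1})\ge\frac{\mu_t(I)}{4n},\qquad
 \mu_t(I):=|I|^2\operatorname*{ess\,inf}_Iw_t' .
\]
For $y\ge b/2$, choose $I$ inside $[y,2y]$ or $[y/2,y]$ as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Interval crossed & Range of $y$ & $I$ & $\mu_t(I)$ is at least\\
\midrule
$[y,2y]$ & $y\ge3b/4$ & $[4y/3,\,2y]$ & $b/18$\\
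$[y,2y]$ & $y<3b/4$ & $[y,\,y+1/\lambda_t]$ & $w_t(y)/\lambda_t$\\
$[y/2,y]$ & $y\ge3b/2$ & $[2y/3,\,y]$ & $b/18$\\
$[y/2,y]$ & $y<3b/2$ & $[(y\wedge b)-1/\lambda_t,\ y\wedge b]$
 & $w_t(y)/(2e\lambda_t)$\\
\bottomrule
\end{tabular}
\end{center}
In every case $\mu_t(I)\ge w_t(y)/(6\lambda_t)$, and $\mu_t(I)\ge b/18$ when
$y\ge3b/2$. Let $\Delta_s=\E D_{w_s}(r_s,r_{s+1})$, which is finite. Taking
$y=r_t$ and using Step~1, we obtain for large $t$
\begin{equation}\label{eq:cross}
 \E w_t(r_t)\le t^{-2}+48n\lambda_t\sum_{s=t}^{t+n-1}\Delta_s,\qquad
 \P(r_t\ge3b/2)\le\frac{144n}{b}\sum_{s=t}^{t+n-1}\Delta_s .
\end{equation}

\paragraph{Step 3: summation.}
Fix a large $t_0$ and sum the one-step form of Lemma~\ref{lem:convex}. The
$\psi$ terms telescope, because $\psi_{w_{t+1}}\le\psi_{w_t}$. Bound each of
the last $n$ tolerance terms by $a_1$, and apply the first inequality of
\eqref{eq:cross} to the others. Uniformly in $N$,
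\begin{align*}
 \sum_{t=t_0}^N\Delta_t
 &\le M+\bar e+na_1+2\sum_{t=t_0}^{N-n}a_t\E w_{t+1}(r_{t+1})\\
 &\le O(1)+96n^2\Bigl(\sup_{t\ge t_0}a_t\lambda_{t+1}\Bigr)
 \sum_{t=t_0}^N\Delta_t .
\end{align*}
As $a_t\log t\to0$, the last coefficient is below $1/2$ for large $t_0$. So
$\sum_t\Delta_t<\infty$, and the second inequality of \eqref{eq:cross} proves
\eqref{eq:claim}.

\paragraph{Step 4: conclusion.}
By Markov's inequality, the premise of \eqref{eq:claim} holds for $b=64M+1$.
For this $b$, for $K\ge3b/2$ and for $t\ge s$, the one-step form of
Lemma~\ref{lem:convex} with $w(y)=\one\{y>K\}$ gives
\[
 \E(r_t-K)_+\le\E(r_s-K)_+
 +\sum_{i\ge s}\bigl\{a_1\P(r_{i+1}\ge3b/2)+e_i\bigr\}.
\]
Choosing first $s$ and then $K$ large shows that $(r_t)$ is uniformly
integrable. Lemma~\ref{lem:L1} gives $\E r_t\to0$, and hence $\E W_t\to0$.
The premise of \eqref{eq:claim} therefore holds for every $b>0$. Almost-sure
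convergence follows from the Borel--Cantelli lemma. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\paragraph{Part (i).}
Write $\sigma_t=\norm{\bar h_t}_{L^2}$. By independence,
$\E[h_{t+1}\mid h_t]=G(h_t)$, where $G(h)=\E f_{t+1}(h,x_{t+1})$ is
$\rho$-Lipschitz. If $h_t'$ is an independent copy of $h_t$, then
\[
 \E\langle\bar h_t,\bar h_{t+1}\rangle
 =\tfrac12\E\langle h_t-h_t',G(h_t)-G(h_t')\rangle\le\rho\sigma_t^2 .
\]
Since $\bar h_{t+1}=\E[\bar h_t\mid\F_{t+1}]-\bar d_t$, it follows that
$\sigma_{t+1}^2\le\rho\sigma_t^2+\norm{\bar d_t}_{L^2}\sigma_{t+1}$. Hence
$\sigma_{t+1}\le\sqrt\rho\,\sigma_t+\norm{\bar d_t}_{L^2}$, and iteration
gives (i).

\paragraph{Part (ii).}
Put $s_t=a_t\log\log(t+15)$ and $y_t=\bar h_t/s_t$. By (i) and
$a_t/a_{t+1}\to1$, we have $\sigma_t=O(a_t)$. So $(y_t)$ is bounded in $L^2$.
Its backward drift is
\[
 \bar d_t/s_t+(s_{t+1}/s_t-1)\,y_{t+1},
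\]
and $|s_{t+1}/s_t-1|\le C/t$ for some $C$. Moreover
\[
 \E\bigl(C\norm{y_{t+1}}/t-t^{-1/2}\bigr)_+
 \le C^2t^{-3/2}\,\E\norm{y_{t+1}}^2 .
\]
So for each $\eta>0$ this drift has summable excess over the tolerance
$(1+\eta)/\log\log(t+15)+t^{-1/2}$, for which $\kappa=1+\eta$.

The update maps of $(y_t)$ have Lipschitz constants at most
$\rho s_{t-1}/s_t$, which tends to $\rho$. Given $\rho'\in(\rho,1)$, start
$(y_t)$ at a time $t_0$ after which these constants are at most $\rho'$, and
treat $(x_1,\dots,x_{t_0})$ as the first input. Theorem~\ref{thm:main}, with
$\alpha\equiv0$ and $\E y_t=0$, gives
$\limsup_t\norm{y_t}\le(1+\eta)/\log(1/\rho')$ almost surely. Let
$\eta\downarrow0$ and $\rho'\downarrow\rho$. \qed

\end{document}
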